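# An A Posteriori Clusterability Index for $k$-Means and Testability of Separatedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set is $\beta$-separated if its optimal $k$-means costs satisfy $\mathrm{OPT}_{k-1}\ge(1+\beta)\mathrm{OPT}_k$. This standard notion of clusterability has two drawbacks. It compares numbers that are NP-hard to approximate, and for general $k$ the known approximation schemes are polynomial only when $\beta$ is constant.

We show that the ratio $\mathrm{OPT}_{k-1}/\mathrm{OPT}_k$ has a polynomial-time approximation scheme on every data set. Separatedness can therefore be tested with any fixed tolerance.

We also give a deterministic $(1+\varepsilon)$-approximation for $k$-means on $n$ points of $\mathbb R^D$ in time $(\kappa/\varepsilon)^{O(\kappa/\varepsilon^4)}n^{O(1/\varepsilon)}D$. Here $\kappa$ is the amount by which $k$ must be reduced to double the optimal cost. It is at most $k$, it is $O(1/\beta)$ on $\beta$-separated data for $\beta\le1$, and it can be read off, up to a constant factor, from any constant-factor solution. The scheme is thus polynomial down to $\beta=\log\log n/\log n$. Under Gap-ETH no polynomial scheme exists for $\beta=o(1/\log n)$.

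## 1 Introduction

The $k$-means objective is hard to approximate, yet it is optimised routinely. A common explanation is that data worth clustering have structure which makes the task easy. Ben-David [7] asked for a notion of such structure that is realistic, permits efficient clustering, can be tested efficiently, and suits popular algorithms.

The best known candidate for $k$-means is the separatedness of Ostrovsky, Rabani, Schulman and Swamy [23], which formalises the elbow rule for choosing $k$. Kłopotek [18] observed that it seems unverifiable even after the data have been clustered. A clustering gives an upper bound on the optimal cost, whereas the test needs a lower bound on $\mathrm{OPT}_{k-1}$. He proposed instead a criterion that can be checked a posteriori. For balanced clusters it requires gaps of order $k^2$ times the largest cluster radius.

We show that separatedness itself can be checked, and that much less of it is needed than was known. Let $\kappa$ be the least $t\ge1$ with $\mathrm{OPT}_{k-t}\ge2\,\mathrm{OPT}_k$. The contributions are as follows.

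- An index computed from the cluster sizes and centre distances of any constant-factor solution determines $\kappa$ up to a constant factor (Theorem 2).
- Euclidean $k$-means can be approximated within $1+\varepsilon$ in time $(\kappa/\varepsilon)^{O(\kappa/\varepsilon^4)}n^{O(1/\varepsilon)}D$, with no promise on the input (Theorem 5). To our knowledge this is the first polynomial-time approximation scheme for arbitrary $k$ and $D$ under a separation that tends to zero.
- The ratio $\mathrm{OPT}_{k-t}/\mathrm{OPT}_k$ has a polynomial-time approximation scheme on all inputs (Theorem 6). This holds for constant $t$ in any metric, and for $t=O(\log n/\log\log n)$ in Euclidean space.
- Under standard hypotheses, the range of $\beta$ is optimal up to a factor $\log\log n$, and the exponent of $n$ must depend on $\varepsilon$ (Theorem 1).

The positive results hold for $k$-median as well.

Section 2 reviews earlier work and fixes notation. Section 3 proves the lower bounds. Section 4 introduces the index. Section 5 shows that a near-optimal solution is a few exchanges away from a computable one, and Section 6, the main technical step, finds these exchanges quickly. Section 7 proves the main theorems. Sections 8 and 9 assess the results.

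## 2 Clusterability and its verification in earlier work

Ostrovsky et al. [23] analysed Lloyd-type methods for large $\beta$. Awasthi, Blum and Sheffet [5] obtained an approximation scheme for every constant $\beta$. Their scheme also covers weak deletion stability and the still weaker property of being $\beta$-distributed. Cohen-Addad and Schwiegelshohn [11] proved a similar guarantee for local search. Goyal, Jaiswal and Kumar [15] reduced the running time to $Dn^3(k/\varepsilon)^{O(1/(\beta\varepsilon^2))}$. In all these bounds, $1/\beta$ appears in the exponent of $k$ or $n$. Without separation, the known schemes are exponential in $k$ [14, 19].

Vanishing $\beta$ became important when Cohen-Addad et al. [9] used it in a worst-case algorithm for $k$-median. For $\beta$ of order $1/\log n$, Anand et al. [4] give a $(2+\varepsilon)$-approximation for Euclidean $k$-means. Buhai et al. [8] obtain $1.89+\varepsilon$ for metric $k$-median and report a concurrent bound of $1+2/e+\varepsilon$ [22]. They raise the question of a $(1+\varepsilon)$-approximation that is fixed-parameter tractable in $1/\beta$, and recall that Gap-ETH rules it out in general metrics. Theorem 5 provides one in Euclidean space, for every fixed $\varepsilon$.

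These guarantees assume separation and do not test it. Even on separated data, the instance with $k-1$ centres need not be separated. A posteriori guarantees have been obtained from large gaps [18] and from semidefinite relaxations [16].

We use several earlier ideas.

- Li and Svensson [21] showed for $k$-median that either surplus centres can be deleted cheaply, or a nearly optimal solution can be found by enumerating a few centres and adjusting the rest locally. Lemma 3 and Theorem 3 adapt their argument. For constant $t$, Theorem 6 needs only this adaptation and the index.
- Counting arguments like Lemma 1 occur in [5, 11].
- In Section 6, the caps play the role of the dummy centres of [9, 10]. Guessing expensive deleted clusters follows [9], and colour coding was applied to centre deletion in [8].
- Lemma 5 combines greedy projection, as used for coresets [26], with Dudley's packing argument [13].

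The algorithms of [8, 9] finish with submodular maximisation, which loses a constant factor. The new step in Section 6 replaces it by a small family of partitions of the data, each of which splits the problem into parts that can be solved exactly.

**Notation.** The data form a multiset $X$ of $n$ points in a metric space with distance $d$. In the *Euclidean setting*, the space is $\mathbb R^D$ and all its points are admissible centres. In the *finite setting*, the metric is arbitrary, the admissible centres form a given list $\mathcal C$ with $|\mathcal C|\ge k$, and $N=n+|\mathcal C|$. The cost of a set $S$ of centres is

$$Q(S)=\sum_{x\in X}d(x,S)^2 .$$

Let $\mathrm{OPT}_j$ be the least cost of $j$ admissible centres, with $\mathrm{OPT}_j=\infty$ for $j\le0$. We assume $\mathrm{OPT}_k>0$, since the other case is easy to recognise and solve. Throughout, $0<\varepsilon\le1/2$. Running times count arithmetic operations.

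For $s\in S$, let $A_s$ be the cluster of points nearest to $s$, with ties broken in a fixed way. Put

$$n_s=|A_s|,\qquad Q_s=\sum_{x\in A_s}d(x,s)^2,\qquad g_s=d(s,S\setminus\{s\}).$$

In both settings a deterministic polynomial-time algorithm finds $k$ centres of cost at most $a_0\mathrm{OPT}_k$, where $a_0$ is an absolute constant [1].

## 3 Non-attainability of stronger guarantees

We first delimit what can be hoped for.

**Theorem 1.** *In the Euclidean setting:*

*(i) Under Gap-ETH there is $\varepsilon_0>0$ such that, for every $\beta(n)=o(1/\log n)$, no polynomial-time algorithm gives a $(1+\varepsilon_0)$-approximation on all $\beta(n)$-separated data.*

*(ii) Let $f$ be computable. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm estimates $\mathrm{OPT}_{k-1}/\mathrm{OPT}_k$ within a factor $1+\varepsilon$ in time $f(\varepsilon)(nD)^{O(1)}$. Nor does any algorithm give a $(1+\varepsilon)$-approximation on $\beta$-separated data in time $f(\beta,\varepsilon)(nD)^{O(1)}$.*

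*Proof of (i).* We combine the reduction of [6] with the descent to a separated instance used in [19].

Gap-ETH [12] and the linear-size reductions of [24] give a constant $c\in(0,1)$ with the following property. No algorithm running in time $O(2^{cm})$ distinguishes graphs with $m$ edges that have a vertex cover of size $k<m$ from those with no cover of size at most $k+cm$. Subdividing each edge twice raises the cover number by exactly $m$. After decreasing $c$, we may therefore assume the graph is triangle-free.

Represent an edge $uv$ by $\mathbf e_u+\mathbf e_v$. A cluster of $p$ edges then costs $p-1+\omega$, where $\omega$ is the average number of edges of the cluster disjoint from a given one.

A star has $\omega=0$ and is covered by one vertex. In any other triangle-free cluster at most one edge meets all the others, so $\omega\ge1/2$. Some edge is disjoint from at most $\omega$ others, so the cluster has a cover of size at most $2+\omega\le1+3\omega$. Hence the graph has a cover of size at most $k+3(\mathrm{OPT}_k-m+k)$. The two cases therefore give $\mathrm{OPT}_k\le m-k$ and $\mathrm{OPT}_k>m-k+cm/3$.

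Put $\varepsilon_0=c/10$. Let $k'$ be the largest $j\le k$ with $\mathrm{OPT}_{j-1}\ge(1+\varepsilon_0/m)\mathrm{OPT}_j$; the value $j=1$ qualifies. Then $\mathrm{OPT}_{k'}\le e^{\varepsilon_0}\mathrm{OPT}_k$.

Repeat each point $\lceil2^{\zeta m}\rceil$ times, for a small constant $\zeta>0$. All costs scale equally, and $\beta(n)\le\varepsilon_0/m$ for large $m$. Run the supposed algorithm, with its time limit, for every $j\le k$, and keep the cheapest valid output. The run with $j=k'$ shows that this output is within a factor $e^{\varepsilon_0}(1+\varepsilon_0)<1+c/3$ of optimal. This distinguishes the two cases, in time $O(2^{cm})$ if $\zeta$ is small enough.

*Proof of (ii).* We reduce from finding a clique on $q\ge4$ vertices. Put $t=q+\binom q2$, and assume that the graph has at least $t$ vertices. Let $L=2t^4$ and $\xi=2L/(L^2+2)$. Then $\frac12t^{-4}\le\xi<t^{-4}$, and $\sqrt{1-2\xi^2}$ is rational. The data consist of the origin and the unit vectors

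$$y_v=\mathbf e_v,\qquad y_{uv}=\xi(\mathbf e_u+\mathbf e_v)+\sqrt{1-2\xi^2}\,\mathbf e_{uv},$$

one for each vertex and edge. Two distinct vectors have inner product $\xi$ if they represent an incident vertex and edge, and $0$ or $\xi^2$ otherwise.

Take $k=n-t$. For a cluster $P$, let $I(P)$ be the sum of inner products over ordered pairs of distinct members. Consider a partition into $k$ non-empty clusters in which the origin has $j\le t$ companions. A cluster costs $\sum_{x\in P}\|x\|^2-\|\sum_{x\in P}x\|^2/|P|$, and $\sum_P(|P|-1)=t$. The total cost is therefore

$$t-\frac j{j+1}-\sum_P\frac{I(P)}{|P|},\qquad\text{where }\ 0\le\sum_P\frac{I(P)}{|P|}\le\xi t. \tag{1}$$

Since $\xi t<1/(t(t+1))$, an optimal partition has $j=t$. Thus $\mathrm{OPT}_k=t-(t+I^*)/(t+1)$, where $I^*$ is the largest value of $I$ on $t$ of the unit vectors.

A selection of $v$ vertices and $t-v$ edges has at most $t-v+\min\{t-v,\binom v2\}$ incidences. This is less than $q(q-1)$ unless $v=q$, and only a clique attains $q(q-1)$. The terms $\xi^2$ contribute less than $\xi$ in total. So $I^*\ge2\xi q(q-1)$ if a clique exists, and $I^*\le2\xi q(q-1)-\xi$ otherwise. Knowing $\mathrm{OPT}_k$ up to a relative error $1/\mathrm{poly}(t)$ therefore decides the question.

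The value $\mathrm{OPT}_{n-1}$ is half the least squared distance between two points. Multiplying it by $t-1$ consecutive ratios gives $\mathrm{OPT}_k$, which proves the first claim. Applying (1) with $t$ and with $t+1$ gives $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k\ge1/2$. So the data are $1/(2t)$-separated, which proves the second. ∎

## 4 The basic criterion

The quantity $n_sg_s^2$ measures how expensive it is to hand the cluster of $s$ to a neighbouring centre. The criterion counts the centres for which this is cheap.

**Definition 1.** A centre $s\in S$ is *$\lambda$-firm* if $n_sg_s^2>\lambda$, and *$\lambda$-loose* otherwise. The *index* $\tau(S)$ is the least integer $t\ge1$ such that at most $t$ centres are $(Q(S)/t)$-loose.

The index is at most $|S|$, and it is computed by inspecting the clustering. For $k$ clusters of equal size with $r^2=Q(S)/n$, we have $\tau(S)\le t$ exactly when all but at most $t$ centres satisfy $g_s>r\sqrt{k/t}$. Clusterings that meet the basic gap condition of [18] have index 1.

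A data set is *$\beta$-distributed* [5] if an optimal solution with $k$ non-empty clusters satisfies $d(x,s)^2\ge\beta\,\mathrm{OPT}_k/n_s$ for all centres $s$ and all $x\notin A_s$.

**Theorem 2.** *Let $|S|=k$, $Q(S)\le a\,\mathrm{OPT}_k$ and $0<\beta\le1$.*

*(i) $\kappa/26\le\tau(S)\le600a\kappa$.*

*(ii) If $\mathrm{OPT}_{k-t}\ge(1+\beta)\mathrm{OPT}_k$, then $\tau(S)\le600at/\beta$. In particular, $\kappa=O(t/\beta)$.*

*(iii) If the data are $\beta$-distributed, then $\kappa=O(1/\beta)$.*

The proof occupies the remainder of this section. The first lemma says that every cheap solution has a centre near most firm centres.

**Lemma 1.** *Let $|S|\ge2$, $T\ne\emptyset$, $\lambda>0$ and $0<\theta\le1/2$. At most $2(Q(S)+Q(T))/(\theta^2\lambda)$ of the $\lambda$-firm centres of $S$ satisfy $d(s,T)\ge\theta g_s$. The number of $\lambda$-firm centres is at most $|T|+8(Q(S)+Q(T))/\lambda$.*

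*Proof.* For $x\in A_s$ we have $d(s,T)^2\le2d(x,s)^2+2d(x,T)^2$. Summing gives $\sum_sn_sd(s,T)^2\le2(Q(S)+Q(T))$, which implies the first claim. For the second, take $\theta=1/2$ and note that the open balls $B(s,g_s/2)$ are pairwise disjoint. ∎

**Lemma 2.** *Any $2h$ centres of $S$ that are $\lambda$-loose include a set $R$ of size $h$ with*

$$Q(S\setminus R)\le Q(S)+\sum_{s\in R}(Q_s+2\lambda).$$

*In particular, if $\tau(S)>2h$, then some $|S|-h$ centres cost at most $3Q(S)$.*

*Proof.* In a minimum spanning tree of $S$, every centre is adjacent to one of its nearest neighbours. Colour the tree properly with two colours, and choose $R$ inside one colour class. Each $s\in R$ then keeps a nearest neighbour, which serves $A_s$ at cost at most $2Q_s+2n_sg_s^2$. For the last claim take $\lambda=Q(S)/(2h)$. ∎

**Lemma 3.** *Let $P$ be a set of $m$ centres, let $M>0$ satisfy $M\ge Q(P)$, let $t\ge1$ be an integer, and let $0<\beta\le1$. In polynomial time one can either*

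*(a) delete $t$ centres of $P$ and raise the cost by less than $\beta M/2$, or*

*(b) conclude that $\tau(S)\le600at/\beta$ whenever $a\ge1$, $|S|\le m$ and $Q(S)\le aM$.*

*Proof.* For $m=1$, (b) is trivial. Otherwise put $\lambda=\beta M/(8t)$. If $2t$ centres of $P$ are $\lambda$-loose and have $Q_s\le\lambda$, then Lemma 2 gives (a), because $3t\lambda<\beta M/2$.

Suppose there are fewer. At most $8t/\beta$ centres have $Q_s>\lambda$, so at least $m-10t/\beta$ centres of $P$ are $\lambda$-firm. Let $S$ be as in (b), with $\tau(S)>2h$. Lemma 2 gives $T$ with $|T|\le m-h$ and $Q(T)\le3aM$. Lemma 1, applied to $P$ and $T$, gives

$$m-10t/\beta\le m-h+32aM/\lambda=m-h+256at/\beta .$$

Thus $h\le266at/\beta$, and $\tau(S)\le2(266at/\beta+1)\le600at/\beta$. ∎

Suppose that $P$ is an optimal set of $k$ centres and

$$(1+\beta)\mathrm{OPT}_k\le M\le\mathrm{OPT}_{k-t}. \tag{2}$$

Then (a) would give $\mathrm{OPT}_{k-t}<M/(1+\beta)+\beta M/2\le M$. So **condition (2) implies conclusion (b) with $m=k$.**

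*Proof of Theorem 2.* Assume $k\ge2$, since otherwise $\kappa=\tau(S)=1$. Using (2) with $M=(1+\beta)\mathrm{OPT}_k$ gives the bound on $\tau(S)$ in (ii). The case $t=\kappa$, $\beta=1$ is the upper bound in (i).

For the lower bound, put $t=\tau(S)$. At least $k-t$ centres are $(Q(S)/t)$-firm. By Lemma 1, every $T$ with $Q(T)<2\,\mathrm{OPT}_k\le2Q(S)$ has at least $k-25t$ centres. Hence $\kappa\le25t+1\le26t$. Taking $S$ optimal completes (ii).

For (iii), consider the optimal solution in the definition, and put $r_s^2=\beta\,\mathrm{OPT}_k/n_s$. Call $s$ *expensive* if $Q_s\ge\beta\,\mathrm{OPT}_k/4$. At most $4/\beta$ centres are expensive.

If $s\ne s'$ and $d(s,s')\le\max\{r_s,r_{s'}\}/2$, then one of the two is expensive. Indeed, suppose $n_s\le n_{s'}$. Every $x\in A_{s'}$ has $d(x,s')\ge r_s/2$, so $Q_{s'}\ge n_sr_s^2/4$.

A $(\beta\,\mathrm{OPT}_k/16)$-loose centre has $g_s\le r_s/4$. If it is not expensive, then its nearest neighbour is, and no two such centres share a nearest neighbour. So at most $8/\beta$ centres are loose, and the index is at most $\lceil16/\beta\rceil$. Now apply (i). ∎

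## 5 Core based near-optimal solutions

Let $\mathcal C$ be a finite set of admissible centres, and let $S\subseteq\mathcal C$ have $k\ge2$ elements. Fix $0<\theta\le1/20$. The *core* of $s\in S$ is

$$K_s=\{x\in X: d(x,s)<g_s/5\}.$$

Let $\hat s$ minimise $\sum_{x\in K_s}d(x,f)^2$ over all $f\in\mathcal C$ with $d(f,s)<\theta g_s$. The resulting set $\hat S$ has $k$ elements and is computable in polynomial time.

**Theorem 3.** *We have $Q(\hat S)\le3Q(S)$. For every $k$-set $O\subseteq\mathcal C$ with $Q(O)\le Q(S)$ there is a $k$-set $O'\subseteq\mathcal C$ with*

$$Q(O')\le(1+14\theta)^2Q(O),\qquad|O'\setminus\hat S|\le10\,\tau(S)/\theta^2 .$$

*Proof.* Put $t=\tau(S)$. By Lemma 1, all but at most $t+4t/\theta^2\le5t/\theta^2$ centres $s$ satisfy $d(s,O)<\theta g_s$. Call such a centre *pinned* if $B(s,g_s/2)$ contains only one centre $o_s$ of $O$. The balls are disjoint and $|O|=k$, so at most $5t/\theta^2$ of these balls contain a second centre. Hence at least $k-10t/\theta^2$ centres are pinned.

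Obtain $O'$ from $O$ by replacing $o_s$ with $\hat s$ for each pinned $s$. It remains to bound the cost.

If $s$ is pinned and $x\in K_s$, then $d(x,o_s)<g_s/4$, while all other centres of $O$ are farther than $3g_s/10$ from $x$. So $o_s$ serves all of $K_s$, and by definition $\hat s$ serves $K_s$ at no greater total cost.

If $x$ lies in no pinned core and is served by a replaced centre $o_s$, then $d(x,o_s)\ge g_s/5-\theta g_s\ge3g_s/20$. Therefore

$$d(x,\hat s)\le d(x,o_s)+2\theta g_s\le(1+14\theta)\,d(x,o_s).$$

All remaining points keep their centres.

Finally, for $O=S$ every centre is pinned and $O'=\hat S$. So $Q(\hat S)\le1.7^2Q(S)\le3Q(S)$. ∎

## 6 Fast search of large exchanges

Trying all exchanges of $b$ centres takes time $|\mathcal C|^{O(b)}$. In Hilbert space, $b$ can be removed from this exponent.

**Theorem 4.** *Suppose $X\cup\mathcal C$ is isometric to a subset of a Hilbert space. Given the distances, a $k$-set $S\subseteq\mathcal C$ and an integer $b\ge1$, one can find in deterministic time*

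$$(b/\varepsilon)^{O(b/\varepsilon^2)}\,\mathrm{poly}(n,|\mathcal C|)$$

*a set $T\subseteq\mathcal C$ with $|T|\le k$ such that $Q(T)\le Q(O)+\varepsilon Q(S)$ for every $k$-set $O\subseteq\mathcal C$ with $|O\setminus S|\le b$.*

This section contains the proof. The difficulty is that deleted clusters may cost almost nothing, so sampling by cost cannot find them, although they determine where the new centres belong. We will instead guess how the new centres divide the other points among themselves. Each new centre can then be optimised separately, together with the clusters it absorbs.

Put $M=Q(S)$ and $\delta=\varepsilon/90$. Let $O$ be a cheapest set allowed in the theorem, so that $Q(O)\le M$. The algorithm keeps $S$ as a possible output, so assume $O\ne S$.

Start with $R=S\setminus O$ and $F=O\setminus S$. For each $s\in R$ choose a nearest centre $\varphi(s)\in O$. If that centre lies in $S$, add it to both $R$ and $F$, and let $\varphi$ fix it. Now

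$$O=(S\setminus R)\cup F,\qquad F=\{o_1,\dots,o_q\},\qquad|R|=q\le2b,$$

and every $s\in R$ has a nearest centre of $O$, namely $\varphi(s)$, in $F$. The algorithm tries every $q$.

### 6.1 Caps and heavy centres

For $x\in A_s$ put $w(x)=2d(x,s)^2+32M/n_s$. Define the capped cost

$$\bar Q(T)=\sum_x\min\{d(x,T)^2,w(x)\}.$$

**Lemma 4.** *If $\bar Q(T)\le7M$, then $\bar Q(T)=Q(T)$.*

*Proof.* Let $n_s>0$. If $d(s,T)^2>16M/n_s$, then every $x\in A_s$ satisfies

$$d(x,T)^2\ge\tfrac12d(s,T)^2-d(x,s)^2>8M/n_s-d(x,s)^2 .$$

The cap $w(x)$ also exceeds the right side. Summing over $A_s$ gives $\bar Q(T)>7M$, a contradiction. So $d(s,T)^2\le16M/n_s$, and hence $d(x,T)^2\le w(x)$ on $A_s$. ∎

For a set $R_0\subseteq S$ with $|R_0|\le q$, thought of as already deleted, define

$$u(x)=\min\{d(x,S\setminus R_0)^2,w(x)\},\qquad U=\sum_xu(x).$$

Using the cap on the clusters of $R_0$ and the old centre elsewhere, we get

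$$M\le U\le2M+32qM\le34qM. \tag{3}$$

Assign each $x$ with $u(x)<w(x)$ to a nearest centre in $S\setminus R_0$. Let $B_s$ be the set assigned to $s$. Call $s$ *heavy* for $R_0$ if $\sum_{x\in B_s}u(x)>\delta^2M/q$. By (3), at most $34q^2/\delta^2$ centres are heavy.

The algorithm builds a search tree of depth at most $q$. Its root is $R_0=\emptyset$, and each child adds one centre that is heavy for its parent. The tree has $(q/\delta)^{O(q)}$ nodes. Adding heavy members of $R$ for as long as possible leads to a node with

$$R_0\subseteq R,\qquad\sum_{s\in R\setminus R_0}\ \sum_{x\in B_s}u(x)\le\delta^2M. \tag{4}$$

The following steps are performed at every node.

### 6.2 A small net of distance profiles

Put $\eta=\delta/q^2$. The *profile* of $f\in\mathcal C$ is

$$p_f(x)=\min\bigl\{u(x),\ \max\{d(x,f)^2,\eta u(x)\}\bigr\}.$$

Two candidates *clash* at $x$ if one profile exceeds $1+\delta$ times the other there. They are *distinguishable* if the sum of $u(x)$ over the points where they clash exceeds $\eta U$. Choose greedily a maximal set $\mathcal N\subseteq\mathcal C$ of pairwise distinguishable candidates.

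The next lemma is the only place where the Hilbert structure is used. Its bound is independent of $n$, $k$, $|\mathcal C|$ and the dimension.

**Lemma 5.** $|\mathcal N|\le(q/\delta)^{O(1/\delta^2)}$.

*Proof.* Let $\Omega$ be a list of $\ell\ge1$ data points with $u>0$. We first divide $\mathcal C$ into at most $(\ell/\eta)^E$ classes, where $E=O(1/\delta^2)$, so that candidates in one class do not clash on $\Omega$. Put $\gamma=\delta/40$.

*Projection.* Given $f$, let $x_0\in\Omega$ be nearest to $f$, and put $r=\|f-x_0\|$. Start with $V=\{x_0\}$. Let $c$ denote the projection of $f$ onto the affine hull of the current $V$. While some $x\in\Omega$ satisfies

$$|\langle x-x_0,f-c\rangle|>\gamma r\|x-x_0\|,$$

add it to $V$. The new hull contains the line through $c$ in direction $x-x_0$, so $\|f-c\|^2$ falls by more than $\gamma^2r^2$. It starts at $r^2$, so there are at most $\gamma^{-2}$ additions.

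Add one coordinate to the space, and put $\tilde f=(c,\|f-c\|)$ and $\tilde x=(x,0)$. Since $f-c$ is orthogonal to $c-x_0$, every $x\in\Omega$ satisfies

$$\bigl|\|\tilde x-\tilde f\|^2-\|x-f\|^2\bigr|=2|\langle x-x_0,f-c\rangle|\le4\gamma\|x-f\|^2 .$$

Here we used $r\le\|x-f\|$ and $\|x-x_0\|\le2\|x-f\|$. Consequently

$$\bigl|\|\tilde x-\tilde f\|-\|x-f\|\bigr|\le4\gamma\|x-f\|. \tag{5}$$

*Classes.* Write $\rho(x)=\sqrt{u(x)}$, and let

$$Z=\{2^{-i}\rho(x): x\in\Omega,\ i\in\mathbb Z_{\ge0},\ 2^{-i}\ge\sqrt\eta\}.$$

Candidates with $r>\max Z$ have $p_f=u$ on $\Omega$, and they form one class. For any other candidate, let $r^+$ be the least element of $Z$ with $r^+\ge r$.

The point $\tilde f$ lies in the ball of radius $r^+$ about $\tilde x_0$ in $\mathrm{aff}(V)\times\mathbb R$. This space has dimension at most $\gamma^{-2}+1$. For each triple $(x_0,V,r^+)$, fix a partition of the ball into at most $(5/\gamma)^{\gamma^{-2}+1}$ pieces of diameter at most $\gamma r^+$. The class of $f$ is its triple together with the piece containing $\tilde f$.

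There are at most $\ell^{\gamma^{-2}+1}$ pairs $(x_0,V)$, and $|Z|\le\ell(1+\log_2(1/\eta))$. Since $\eta\le\delta$, the number of classes is as claimed.

*No clashes.* Let $f,f'$ share a triple and a piece, and let $x\in\Omega$. If $r^+>\rho(x)$, then both candidates are farther than $\rho(x)$ from all of $\Omega$, because $\rho(x)\in Z$. Both profiles then equal $u(x)$.

Suppose $r^+\le\rho(x)$. Put $z=\max\{\|x-f\|,\sqrt\eta\rho(x)\}$, and define $z'$ in the same way for $f'$. The number $y=\max\{r,\sqrt\eta\rho(x)\}$ is at most $\rho(x)$, so $Z$ meets $[y,2y]$. Thus $r^+\le2y\le2z$. By (5),

$$|z-z'|\le4\gamma z+4\gamma z'+\gamma r^+\le10\gamma\max\{z,z'\}.$$

So $z^2$ and $z'^2$ differ by a factor of at most $(1-\delta/4)^{-2}\le1+\delta$. Taking the minimum with $u(x)$ preserves this bound, and there is no clash.

*Counting.* Assume $|\mathcal N|\ge2$. Draw $\ell=\lceil2\ln|\mathcal N|/\eta\rceil$ points independently with probabilities $u(x)/U$. A given pair from $\mathcal N$ fails to clash on the sample with probability at most $(1-\eta)^\ell\le|\mathcal N|^{-2}$. Hence for some sample all pairs clash, and the members of $\mathcal N$ lie in distinct classes. Using $\ln y\le2Ey^{1/(2E)}$, we obtain

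$$|\mathcal N|\le(3\ln|\mathcal N|/\eta^2)^E\le(6E/\eta^2)^E\,|\mathcal N|^{1/2}.$$

Therefore $|\mathcal N|\le(6E/\eta^2)^{2E}$. ∎

### 6.3 Independent subproblems

A family of $2^{O(q)}\log(2k)$ maps $S\to[q]$, containing an injective map for each $q$-subset, can be constructed deterministically in time $2^{O(q)}\mathrm{poly}(k)$ [3]. Compose these with all maps $[q]\to[q]$. The resulting family $\mathcal H$ realises every prescribed colouring of every $q$-subset of $S$.

The algorithm enumerates the following three objects.

1. A tuple $(f'_1,\dots,f'_q)\in\mathcal N^q$. It defines a partition $Y_1,\dots,Y_q$ of $X$, in which $x$ goes to the least index $j$ minimising $p_{f'_j}(x)$.
2. A colouring $\chi\in\mathcal H$.
3. Integers $m_j$ with $0\le m_j\le|\chi^{-1}(j)\setminus R_0|$ and $\sum_{j=1}^qm_j=q-|R_0|$.

For each $j$ separately, it chooses $f_j\in\mathcal C$ and $R_j\subseteq\chi^{-1}(j)\setminus R_0$ with $|R_j|=m_j$ to minimise

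$$\Phi_j=\sum_{x\in Y_j}\min\{d(x,f_j)^2,u(x)\}+\sum_{s\in R_j}\sum_{x\in B_s}d(x,f_j)^2. \tag{6}$$

This takes polynomial time: for each $f_j$, select the $m_j$ centres with the smallest inner sums. The algorithm records

$$T=\bigl(S\setminus(R_0\cup R_1\cup\dots\cup R_q)\bigr)\cup\{f_1,\dots,f_q\}.$$

The deleted sets are disjoint and have $q$ elements in total, so $|T|\le k$. The output is the cheapest among $S$ and all recorded sets. By Lemma 5 there are $(q/\delta)^{O(q/\delta^2)}\log(2k)$ choices in all, which gives the running time.

Every recorded set satisfies

$$\bar Q(T)\le\sum_j\Phi_j. \tag{7}$$

Indeed, a point of $B_s$ with $s\in R_j$ is paid for by the second sum in (6). Any other point either keeps its assigned centre or has $u(x)=w(x)$. Its capped cost is thus at most $u(x)$, and at most $d(x,f_j)^2$ for every $j$. The first sum pays for it.

It remains to exhibit one good choice. Take the node satisfying (4). By maximality of $\mathcal N$, choose $f'_j\in\mathcal N$ not distinguishable from $o_j$. Put $R_j^*=\{s\in R\setminus R_0:\varphi(s)=o_j\}$ and $m_j=|R_j^*|$, and take $\chi$ equal to $j$ on $R_j^*$. We bound the minimum of (6) by its value at $(o_j,R_j^*)$. Let $B=\bigcup_{s\in R\setminus R_0}B_s$.

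*First sums.* The points at which some pair $o_i,f'_i$ clashes contribute at most $q\eta U\le34\delta M$. For any other $x\in Y_j$,

$$\min\{d(x,o_j)^2,u(x)\}\le p_{o_j}(x)\le(1+\delta)\min_ip_{f'_i}(x)\le(1+\delta)^2\min_ip_{o_i}(x).$$

The last minimum is at most $v(x)+\eta u(x)$, where $v(x)=\min\{d(x,F)^2,u(x)\}$. Since $R_0\subseteq R$, we have $v(x)\le d(x,O)^2$. By (4), $\sum_{x\in B}v(x)\le\delta^2M$, and by (3), $\eta U\le34\delta M$. So the first sums total at most

$$(1+\delta)^2\Bigl(\sum_{x\notin B}d(x,O)^2+\delta^2M+34\delta M\Bigr)+34\delta M .$$

*Second sums.* For $s\in R\setminus R_0$ and $x\in B_s$,

$$d(x,\varphi(s))\le d(x,s)+d(s,O)\le2\sqrt{u(x)}+d(x,O).$$

Hence $d(x,\varphi(s))^2\le(1+\delta)d(x,O)^2+4(1+1/\delta)u(x)$. By (4), the second sums total at most

$$(1+\delta)\sum_{x\in B}d(x,O)^2+8\delta M .$$

Adding the two bounds, and using $Q(O)\le M$ and $\delta\le1/180$, gives

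$$\sum_j\Phi_j\le Q(O)+90\delta M=Q(O)+\varepsilon M\le7M .$$

By (7) and Lemma 4, the recorded set has $Q(T)\le Q(O)+\varepsilon M$. This proves Theorem 4. ∎

## 7 Index based approach to clusterability

We can now prove the main results. Write $\mathcal T(t,\varepsilon)$ for a running time of

$$(t/\varepsilon)^{O(t/\varepsilon^4)}\,n^{O(1/\varepsilon)}D\quad\text{(Euclidean setting)},\qquad N^{O(t/\varepsilon^2)}\quad\text{(finite setting)}.$$

**Theorem 5.** *On every data set, a deterministic algorithm finds $k$ centres of cost at most $(1+\varepsilon)\mathrm{OPT}_k$ in time $\mathcal T(\kappa,\varepsilon)$. In particular:*

*(i) If some set of $k$ centres has index at most $t$, the time is $\mathcal T(t,\varepsilon)$.*

*(ii) On $\beta$-separated or $\beta$-distributed data with $\beta\le1$, the time is $\mathcal T(1/\beta,\varepsilon)$. In the Euclidean setting this is polynomial for fixed $\varepsilon$ and $\beta=\Omega(\log\log n/\log n)$.*

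*Proof.* The case $k=1$ is trivial. Otherwise compute a $k$-set $S$ with $Q(S)\le a_0\mathrm{OPT}_k$. Theorem 2 gives $\tau(S)=O(\kappa)$. Let $\theta$ be a sufficiently small constant multiple of $\varepsilon$.

In the Euclidean setting, let $\mathcal C$ consist of $S$ and the averages of all sequences of $m=\lceil1/\theta\rceil$ data points. The average of $m$ independent uniform points of a cluster has expected cost $1+1/m$ times that of the centroid [17]. So in both settings the best $k$-set $O\subseteq\mathcal C$ satisfies $Q(O)\le(1+\theta)\mathrm{OPT}_k$ and $Q(O)\le Q(S)$.

Compute $\hat S$ as in Section 5, and put $b=\lceil10\tau(S)/\theta^2\rceil$. In the finite setting, try all exchanges of at most $b$ centres of $\hat S$. In the Euclidean setting, apply Theorem 4 to $\hat S$ with accuracy $\theta$. By Theorem 3, the result costs at most

$$\bigl((1+14\theta)^2(1+\theta)+3a_0\theta\bigr)\mathrm{OPT}_k\le(1+\varepsilon)\mathrm{OPT}_k .$$

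The running time follows from $b=O(\kappa/\varepsilon^2)$. Parts (i) and (ii) follow from Theorem 2. ∎

**Theorem 6.** *On every data set and for every $1\le t<k$, a deterministic algorithm estimates $\mathrm{OPT}_{k-t}/\mathrm{OPT}_k$ within a factor $1+\varepsilon$ in time $\mathcal T(t/\varepsilon,\varepsilon)$.*

*Consequently, for all fixed $0<\beta'<\beta$, a polynomial-time test accepts every $\beta$-separated data set and rejects every data set that is not $\beta'$-separated.*

*Proof.* Compute $a_0$-approximate solutions $S$ with $k$ centres and $S'$ with $k-t$ centres. Both cost at most $a_0\mathrm{OPT}_{k-t}$.

If the ratio is at least $1+\varepsilon$, then (2) holds with $\beta=\varepsilon$ and $M=\mathrm{OPT}_{k-t}$. In that case both $\tau(S)$ and $\tau(S')$ are at most $600a_0t/\varepsilon$. So if either index exceeds this bound, the ratio lies in $[1,1+\varepsilon)$, and we output 1.

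Otherwise, Theorem 5(i) approximates both optima from above within a factor $1+\varepsilon$ in the stated time. We output the quotient.

For the test, take $t=1$ and choose $\varepsilon$ with $(1+\varepsilon)^2(1+\beta')\le1+\beta$. Accept if the estimate is at least $(1+\beta)/(1+\varepsilon)$. ∎

Whenever this test accepts, Theorem 5 finds a $(1+\varepsilon)$-approximate solution in polynomial time, for any fixed $\varepsilon$. Some tolerance is unavoidable. With $\beta$ in the input, the exact question is NP-hard already for $k=2$, because $\mathrm{OPT}_1$ is explicit and 2-means is NP-hard [2].

The same argument extends the removal of surplus centres in [21] from constantly many to $O(\log n/\log\log n)$ in Euclidean space.

**Corollary 7.** *Given any set $P$ of $k+t$ centres, one can find $k$ centres of cost at most $(1+\varepsilon)\max\{Q(P),\mathrm{OPT}_k\}$ in time $\mathcal T(t/\varepsilon,\varepsilon)$.*

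*Proof.* Let $S$ be an $a_0$-approximate $k$-set. Apply Lemma 3 with $\beta=\varepsilon$ and $M=\max\{Q(P),Q(S)/a_0\}$. In case (a) we are done. In case (b) we have $\tau(S)=O(t/\varepsilon)$, and Theorem 5 applies. ∎

**The $k$-median objective.** Theorems 2, 5 and 6 and Corollary 7 also hold for $k$-median, with square roots counted as arithmetic operations. Indeed, $k$-median for the metric $d$ is $k$-means for the metric $\sqrt d$. If $d$ is Euclidean, then $\sqrt d$ embeds isometrically in a Hilbert space [25], so Theorem 4 applies.

Only the candidate set needs checking. Let $\mu$ be a geometric median of a cluster. If $\mu$ is a data point, it lies in $\mathcal C$. Otherwise $\sum_x(x-\mu)/\|x-\mu\|=0$, with sums taken over the cluster. Put $W=\sum_x1/\|x-\mu\|$. For every $c$,

$$\sum_x\|x-c\|\le\sum_x\frac{\|x-c\|^2+\|x-\mu\|^2}{2\|x-\mu\|}=\sum_x\|x-\mu\|+\frac W2\|c-\mu\|^2 .$$

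Let $c$ be the average of $m$ independent points drawn with probabilities $1/(W\|x-\mu\|)$. Then $\mathbb E\|c-\mu\|^2=\sum_x\|x-\mu\|/(mW)$. So the same set $\mathcal C$ contains a $(1+1/(2m))$-approximate median.

## 8 Discussion

We compare the results with Ben-David's four requirements [7].

*Practical relevance.* For $k=O(\log n/\log\log n)$ the criterion needs no gap at all. For more clusters of equal size, centre distances of order $\sqrt{k\log\log n/\log n}$ times the root mean square radius suffice. Clusters may touch, and $O(\log n/\log\log n)$ of them may violate the condition. This is still restrictive for large $k$, and Theorem 1(i) shows that separatedness alone cannot give much more. We have run no experiments, and the constants in our running times are far from practical.

*Efficient clustering.* Theorem 5 gives ratio $1+\varepsilon$ down to $\beta=\log\log n/\log n$. The best earlier polynomial-time ratio we know of in that range is $2+\varepsilon$ [4]. At $\beta=1/\log n$ our running time is $n^{O_\varepsilon(\log\log n)}D$, so there the algorithm of [4] remains faster. Unlike the criterion of [18], ours yields near-optimality and not exact optimality.

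*Efficient testing.* Theorem 6 meets this requirement for separatedness, at every constant level and with any fixed tolerance. Both answers are certain, and no prior on data sets is assumed. For vanishing $\beta$, the index of an $a_0$-approximate solution either exceeds $600a_0/\beta$, which refutes $\beta$-separatedness, or guarantees the running time of Theorem 5(ii).

*Popular algorithms.* The index can be evaluated on the output of any heuristic. For example, $k$-means++ followed by the local search steps of [20] has constant expected approximation ratio. By Theorem 2, its output has expected index $\Theta(\kappa)$. Reaching ratio $1+\varepsilon$ from there uses the further steps of Sections 5 and 6.

## 9 Conclusions

The optimal $k$-means cost is hard to approximate, but the ratio of two consecutive optimal costs is not. Where the cost curve is steep, both optima can be approximated. Where it is flat, the ratio is close to 1. In Euclidean space, the parameter that governs the exponential part of the running time is $\kappa$, which can be far smaller than $k$ and can be estimated after an ordinary clustering run.

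Two questions remain open here. One is to close the factor $\log\log n$ between Theorems 1 and 5. The other is to find the best dependence on $\varepsilon$.
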